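# How many terms does an intersection disjunction need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Towle and Luedtke derive a two-term disjunction for a polyhedron minus an open convex set $C$ from a basic solution outside the closure of $C$. They assume that each of the $n$ extreme rays of the basis cone meets $C$ or is a recession direction of $C$. We determine how much more one fixed basis can give under this assumption when $C$ is defined by one convex quadratic inequality. A point of the cone inside $C$ is located by an offset $\mu$. For the center of a ball, the offset is the radius divided by the distance to the basic solution. In the worst case, the number of closed convex terms needed to exclude a given point of offset $\mu\in(0,1)$ is
$$\Theta\left(1+\frac{\mu^2\ln(1+(1-\mu)n)}{\ln(1/\mu)}\right),$$
with absolute constants. At any fixed positive offset, $\Theta(\log n)$ terms suffice and can be necessary, even for the center of a ball. Two well-chosen terms guarantee offset $\Theta(\sqrt{\log\log n/\log n})$. The lower bound persists under any number of rounds of cuts from the basis. For general convex sets, $n$ terms can be necessary.

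**Keywords:** reverse convex sets; intersection disjunctions; disjunctive programming; lower bounds; localization

## 1. Introduction

Let a polyhedron $P$ relax a nonconvex problem, and let $C$ be an open convex set with no feasible point. Inequalities valid for the reverse convex set $P\setminus C$ then strengthen the relaxation. A basis $B$ of $P$ gives a simplicial cone $P^B\supseteq P$ with apex $\bar x$ and $n$ extreme rays. When $\bar x\in C$, the points where the rays leave $C$ determine the intersection cut of Tuy [22] and Balas [2].

Towle and Luedtke [21] showed that bases with $\bar x\notin\operatorname{cl}(C)$ are also useful. Suppose every ray meets $C$ or is a recession direction of $C$. The entry and exit points then determine two halfspaces that cover $P^B\setminus C$. Cuts follow from the cut-generating linear program (CGLP) of this *intersection disjunction*.

The disjunction is exact along the extreme rays, but between them it can leave even the center of a ball in place. One can respond by choosing different terms, or by using more terms at the cost of a larger CGLP. We ask how many terms are needed to exclude a given point $\hat x\in P^B\cap C$.

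The terms may be arbitrary closed convex sets and may depend on $\hat x$. A lower bound therefore applies to every method that covers $P^B\setminus C$ by such sets. The question also determines what repeated cutting can achieve. For a polytope $P$, the cuts from $t$-term disjunctions for $P^B\setminus C$ leave exactly the convex hull of the points of $P$ that $t$ terms cannot exclude.

A small simplex around $\hat x$ always gives $n+1$ terms, and for general convex sets $n$ can be necessary. Our main result, Theorem 2, concerns sets defined by one convex quadratic inequality that satisfy the assumption of [21]. It gives the worst-case number of terms up to an absolute constant, for all $n\ge2$ and all offsets $\mu\in(0,1)$. The offset is $0$ at the harmonic midpoint of the chord of $C$ on the ray from $\bar x$ through $\hat x$, and it tends to $1$ at the ends of that chord. Three special cases are:

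| Offset $\mu$ | Worst-case number of terms |
|---|---|
| at most $c\sqrt{\ln\ln n/\ln n}$, for a small constant $c$ and large $n$ | at most $2$ |
| fixed in $(0,1)$ | $\Theta(\log n)$ |
| $1-\epsilon$, with $1/n\le\epsilon\le1/2$ | $\Theta(\epsilon^{-1}\ln(1+\epsilon n))$ |

The disjunction of [21] can fail at every positive offset. Its guarantee can thus be improved without adding a term, but no fixed number of terms improves the first row by more than a constant factor. We also show that excluding all deep points of a ball with a single disjunction can take exponentially more terms than excluding one of them.

Section 2 reviews intersection disjunctions. Section 3 defines the quantities we study and states the main theorem. Sections 4 and 5 prove its lower and upper bounds. Section 6 treats a single disjunction, and Section 7 lists open questions.

### 1.1 Related literature

The CGLP is due to Balas [3]. Balas and Margot [4] strengthen intersection cuts by replacing the cone with a tighter polyhedron. We keep the cone and vary the disjunction. Modaresi, Kılınç and Vielma [17] and Burer and Kılınç-Karzan [8] describe convex hulls of structured nonconvex quadratic sets. Towle and Luedtke [21] also use the recession cone of $C$ to build a disjunction with up to $n+1$ terms, which reduces to their two-term disjunction on the balls constructed here. We know of no earlier bounds on the number of terms needed in this setting.

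Our upper bound for large offsets applies a theorem of Carl and Pajor [9] on Gelfand numbers. The classical lower bound of Garnaev and Gluskin [13] concerns sections of the cross-polytope. Our problem concerns sections of a simplex, and Example 4 shows that the regular simplex does not produce the logarithm.

We obtain the logarithm by a localization argument. Localization with linear constraints goes back to Lovász and Simonovits [15] and Fradelizi and Guédon [12]. The affine reweighting we use is that of Eldan [11], which Klartag [14] restricts to a subspace in order to preserve constraints.

Small offsets lead to a question about embeddings. Spalding-Jamieson [20] recently proved that every $n$-point Euclidean metric has a nonexpansive map to the line with average distortion $O(\sqrt{\log n/\log\log n})$. This matches examples of Matoušek and Rabinovich [16]. The one-dimensional case of our Lemma 6 is a form of that result, and we claim no novelty for it. We need weighted points and every target dimension, and we give a full proof. Pruning a random projection is an idea of Arora, Rao and Vazirani [1]. Choosing scales by the local growth of a measure is also an established technique; see [10].

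### 1.2 Motivating examples

Several standard choices of $C$ are quadratic. Balas [2] uses the ball circumscribed about the unit cube. A constraint $g(x)\le h(x)$ with $h$ convex quadratic can be split into $g(x)\le s\le h(x)$, which excludes the set $\{(x,s):h(x)<s\}$. The oracle-based cuts of Bienstock, Chen and Muñoz [5] use a ball centered at the point to be separated. Our lower bound holds for this last configuration.

**Example 1.** Let $P^B=\mathbb R^2_+$, and let $C$ be the open disc of radius $5/4$ about $\hat x=(1,1)$. The disjunction of [21] is
$$x_1+x_2\le 1/4\quad\text{or}\quad x_1+x_2\ge 7/4,$$
and $\hat x$ satisfies it. The triangle with vertices $(1/2,0)$, $(3/2,0)$ and $(1,2)$ lies in $C$. Hence
$$x_2\ge4x_1-2\quad\text{or}\quad x_2\ge6-4x_1$$
is also valid for $P^B\setminus C$, and it excludes $\hat x$.

The same failure occurs for small discs. Take the disc of radius $\mu\in(0,1)$ about $(1,0)$, and let two rays from the origin approach its two tangents from inside. Both lines of [21] tend to $x_1=1-\mu^2$, so the center is eventually not excluded.

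## 2. Intersection disjunction review

Throughout, the basis $B$ is fixed and has $n\ge2$ nonbasic variables. We use these variables as coordinates on the affine hull of $P^B$. Thus $\bar x=0$, $P^B=\mathbb R^n_+$, and the extreme rays are spanned by $e_1,\dots,e_n$. The set $C\subseteq\mathbb R^n$ is open and convex, with $0\notin\operatorname{cl}(C)$.

**Assumption 1.** For each $j$, the ray spanned by $e_j$ meets $C$, or $e_j$ is a recession direction of $C$.

If ray $j$ meets $C$, write $\{\lambda\ge0:\lambda e_j\in C\}=(\alpha_j,\beta_j)$, with $1/\infty=0$. Otherwise set $1/\alpha_j=1/\beta_j=0$.

**Theorem 1** (Towle and Luedtke [21, Theorem 1]). *Under Assumption 1, each $x\in P^B\setminus C$ satisfies*
$$\sum_j x_j/\alpha_j\le1\quad\text{or}\quad\sum_jx_j/\beta_j\ge1.\tag{1}$$

**Notation.** Let $\Delta=\{x\in\mathbb R^n_+:\mathbf 1^\top x=1\}$ and $x(U)=\sum_{j\in U}x_j$. The Euclidean norm is $\|\cdot\|$. We call $C$ *quadratic* if $C=\{x:q(x)<0\}$ for a convex polynomial $q$ of degree at most two. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

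We use the standard fact that the unit sphere of $\mathbb R^d$ has a $\delta$-net of at most $(1+2/\delta)^d$ points. The convex hull of such a net contains the ball of radius $1-\delta$.

## 3. The number of terms needed to exclude a point

**Definition 1.** A *$t$-term disjunction* consists of $t$ closed convex sets whose union contains $P^B\setminus C$. It *excludes* a point that lies in none of them. For $\hat x\in P^B$, let $\tau(\hat x)$ be the least number of terms in a disjunction that excludes $\hat x$. If $\hat x\notin C$, set $\tau(\hat x)=\infty$.

Since $0\in P^B\setminus C$, we always have $\tau(\hat x)\ge1$. If $D_1,\dots,D_t$ exclude $\hat x$, separation gives vectors $a_1,\dots,a_t$ such that
$$a_i^\top x>a_i^\top\hat x\qquad\text{for all }x\in D_i.\tag{2}$$

To relate $\tau$ to cutting planes, fix $t$ and a polytope $P\subseteq P^B$. Call $P$ *reachable*. Suppose $P'$ is reachable, $D$ is the union of a $t$-term disjunction, and $H$ is a closed halfspace containing $P'\cap D$. Then call $P'\cap H$ reachable as well. The next proposition uses the compactness argument familiar from Owen and Mehrotra [18].

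**Proposition 1.** *The intersection $P_\infty$ of all reachable polytopes equals $\operatorname{conv}\{x\in P:\tau(x)>t\}$.*

*Proof.* A point with $\tau(x)>t$ lies in every $D$, so it is never cut off. This gives one inclusion.

For the other, suppose an extreme point $v$ of $P_\infty$ lies outside some $D$. Then $v$ is outside the compact set $\operatorname{conv}(P_\infty\cap D)$. Choose a closed halfspace $H$ with $v\notin H$ and $P_\infty\cap D\subseteq\operatorname{int}(H)$.

As $P'$ ranges over reachable polytopes, the compact sets $(P'\cap D)\setminus\operatorname{int}(H)$ have empty intersection. Reachable polytopes are closed under finite intersections, because sequences of cuts can be concatenated. Hence one of these compact sets is empty. The corresponding $P'\cap H$ is reachable and misses $v$, a contradiction. ∎

**Definition 2.** For $\hat x\in P^B\cap C$, write $\{\lambda\ge0:\lambda\hat x\in C\}=(\alpha,\beta)$. The *offset* of $\hat x$ is
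$$\mu(\hat x)=\frac{|1/\alpha+1/\beta-2|}{1/\alpha-1/\beta}\in[0,1).$$

For a ball of radius $\mu\|\hat x\|$ about $\hat x$, we have $\alpha=1-\mu$ and $\beta=1+\mu$, so the offset is $\mu$. Both $\tau$ and the offset are invariant under linear changes of coordinates. Define
$$F(n,\mu)=1+\frac{\mu^2\ln(1+(1-\mu)n)}{\ln(1/\mu)}.$$

**Theorem 2.** *There are absolute constants $c,\kappa>0$ such that the following hold for all $n\ge2$ and $\mu\in(0,1)$.*

*(a) There is a set $C$, an open ball for some inner product, that meets every extreme ray of $P^B$ and has $0\notin\operatorname{cl}(C)$, and whose center $\hat x\in P^B$ has offset $\mu$ and satisfies $\tau(\hat x)\ge cF(n,\mu)$.*

*(b) Let $C$ be quadratic and satisfy Assumption 1. Every $\hat x\in P^B\cap C$ of offset at most $\mu$ is excluded by a disjunction of at most $\kappa F(n,\mu)$ halfspaces.*

*(c) In (b), two halfspaces suffice if $\mu^2\ln n\le c\ln(1/\mu)$.*

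For fixed $a>0$ and $\mu=a\sqrt{\ln\ln n/\ln n}$, the ratio $\mu^2\ln n/\ln(1/\mu)$ tends to $2a^2$. Parts (a) and (c) therefore give the first statement below. Proposition 1 gives the second.

**Corollary 1.** *Fix $t\ge2$. For quadratic sets satisfying Assumption 1, the offset up to which $t$ terms always suffice is $\Theta(\sqrt{\ln\ln n/\ln n})$ as $n\to\infty$, with constants depending on $t$. In the instance of Theorem 2(a), if $t<cF(n,\mu)$ and $\hat x\in P$, then every reachable polytope contains $\hat x$, even when $P\setminus C=\emptyset$.*

Both hypotheses of Theorem 2(b) are needed.

**Example 2.** Let $C$ be a ball whose closure lies in the interior of $P^B$, and let $\hat x\in C$. If $t\le n$, some $u\ne0$ satisfies $a_i^\top u\le0$ for all vectors in (2). The halfline from $\hat x$ in direction $u$ meets $P^B\setminus C$ but meets no term. Hence $\tau(\hat x)=n+1$.

**Example 3.** The bounded convex set
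$$C=\Big\{x:3<\mathbf 1^\top x<4+\tfrac{2n}{3}\min_jx_j\Big\}$$
meets every extreme ray. For $24/5\le h<12$, the point $\hat x=h\mathbf 1/n$ has offset $(5h-24)/(3h)$, which takes every value in $[0,1)$.

Suppose $t<n$ terms exclude $\hat x$. Choose $u\ne0$ orthogonal to all vectors in (2), with $\mathbf 1^\top u\ge0$. The halfline from $\hat x$ in direction $u$ meets no term, so its part in $P^B$ lies in $C$. It therefore reaches a point of $C\cap P^B$ with a zero coordinate. That point has coordinate sum at least $h>4$, which is impossible. Hence $\tau(\hat x)\ge n$.

The proofs use two simpler forms of $F$. Let $\varphi(k)=k\ln(1+n/k)$. This function is increasing and at most $n$, and $\varphi(ak)\ge a\varphi(k)$ for $0<a\le1$. For any fixed $\mu_0\in(0,1)$, with constants depending only on $\mu_0$,
$$F(n,\mu)=\begin{cases}\Theta\big(1+\mu^2\ln n/\ln(2/\mu)\big)&\text{if }\mu\le\mu_0,\\[2pt] \Theta\big(\varphi(1/(1-\mu))\big)&\text{if }\mu\ge\mu_0.\end{cases}\tag{3}$$

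## 4. A lower bound for balls

By (2), a $t$-term disjunction that excludes $\hat x$ yields $t$ linear equations through $\hat x$ whose nonnegative solutions all lie in $C$. We construct a ball for which few equations cannot do this.

### 4.1 Balls from point configurations

**Lemma 1.** *Let $Z$ be a matrix with columns $z_1,\dots,z_n$ of norm less than $1$. Let $w\in\Delta$ satisfy $Zw=0$, and let $\mu\in(0,1)$. For some inner product there is an open ball $C$ about $w$, with $0\notin\operatorname{cl}(C)$, that meets every extreme ray, gives $w$ offset $\mu$, and satisfies*
$$\|Zx\|^2<1-\mu^2\qquad\text{for all }x\in\Delta\cap C.$$

*Proof.* For $\delta>0$, the quadratic form
$$|x|^2=(\mathbf 1^\top x)^2+\frac{\mu^2}{1-\mu^2}\Big(\|Zx\|^2+\delta\|x-(\mathbf 1^\top x)w\|^2\Big)$$
is positive definite. Let $C=\{x:|x-w|<\mu\}$. Since $|w|=1$, the origin is outside $\operatorname{cl}(C)$ and $w$ has offset $\mu$. For small $\delta$,
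$$|(1-\mu^2)e_j-w|^2=\mu^4+\mu^2(1-\mu^2)\big(\|z_j\|^2+\delta\|e_j-w\|^2\big)<\mu^2,$$
so every ray meets $C$. Finally, $|x-w|^2\ge\mu^2\|Zx\|^2/(1-\mu^2)$ for $x\in\Delta$. ∎

**Example 4.** Take the regular simplex, with $w=\mathbf 1/n$ and $z_j=e_j-w$. If $k$ divides $n$, split the indices into $k$ equal groups and require each group to have total weight $1/k$. These $k$ equations force $\|Zx\|^2\le\|x\|^2\le1/k$ on $\Delta$, however large $n$ is.

We will instead pack the $z_j$ densely on spheres of low dimension. A linear equation in $x$ then prescribes the mean of an arbitrary function on those spheres. The next lemma shows that prescribing such a mean protects at most one unit of Gaussian variance.

### 4.2 Localization with prescribed means

We use the Brascamp–Lieb inequality [7] in the following form. If a probability density is $e^{-\|y\|^2/2}$ times a log-concave function, its covariance matrix $\Sigma$ satisfies $\Sigma\preceq I$.

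**Lemma 2.** *Let $\nu$ be the standard Gaussian measure conditioned on a compact convex set $K\subseteq\mathbb R^m$ with nonempty interior. Let $f_1,\dots,f_t$ be bounded measurable functions on $K$. There is a probability measure $\nu'$ on $K$ with $\int f_i\,d\nu'=\int f_i\,d\nu$ for all $i$, whose mean $b$ satisfies*
$$\|b\|^2\ge\int\|y\|^2\,d\nu-t-2.$$

*Proof.* Put $f_0(y)=\|y\|^2$. Let $\mathcal M$ consist of the probability measures that have a log-concave density with respect to $\nu$ and give $f_0,\dots,f_t$ the same integrals as $\nu$. It contains $\nu$.

Let $L=2\operatorname{diam}(K)$. Choose $\nu'\in\mathcal M$ whose mean $b$ has squared norm within $(mL)^{-2}$ of the supremum over $\mathcal M$. Let $\Sigma$ be its covariance matrix. The subspace
$$U=\Big\{u:\int\langle u,y-b\rangle f_i(y)\,d\nu'=0,\ \ i=0,\dots,t\Big\}$$
has codimension at most $t+1$.

For a unit vector $u\in U$, both measures $(1\pm\langle u,y-b\rangle/L)\,\nu'$ lie in $\mathcal M$, because positive affine functions are log-concave. Their means are $b\pm\Sigma u/L$. One of these has squared norm at least $\|b\|^2+\|\Sigma u\|^2/L^2$. By the choice of $\nu'$, we get $\|\Sigma u\|\le1/m$.

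Compute the trace of $\Sigma$ in an orthonormal basis adapted to $U$. The vectors in $U$ contribute at most $1$ in total. The others contribute at most $t+1$, since $\Sigma\preceq I$. The claim follows from $\|b\|^2=\int f_0\,d\nu-\operatorname{tr}\Sigma$. ∎

**Lemma 3.** *Let $k,d$ be positive integers and let $0<\eta\le1/2$, with $k(5/\eta)^d\le n$. For every $\mu\in(0,1)$ there is a ball as in Lemma 1 for which $t=\tau(w)$ satisfies*
$$\frac{(1-\eta)^2}{k}\Big(1-\frac4d-\frac{2t+4}{kd}\Big)<1-\mu^2.\tag{4}$$

*Proof.* Scale an $\eta/2$-net of the unit sphere of $\mathbb R^d$ by $1-\eta/2$. This gives at most $(5/\eta)^d$ vectors of norm less than $1$, whose convex hull contains the ball of radius $1-\eta$. Place a copy of these vectors in each of the $k$ coordinate blocks of $\mathbb R^{kd}$. Add zero vectors to reach $n$ columns, and call the resulting matrix $Z$.

Let $\rho=\sqrt{d/2}$. Let $K\subseteq\mathbb R^{kd}$ be the product of $k$ balls of radius $\rho$ about the origin, and let $\nu$ be as in Lemma 2. Triangulating the hull of the net and giving each block weight $1/k$ defines a measurable map $x:K\to\Delta$ with
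$$Zx(y)=\frac{1-\eta}{k\rho}\,y.$$
Put $w=\int x(y)\,d\nu$. By symmetry, $Zw=0$. Let $C$ be the ball from Lemma 1.

Under $\nu$, the norm of one block has density proportional to $r^{d/2-1}\cdot r^{d/2}e^{-r^2/2}$ on $[0,\rho]$. The second factor is nondecreasing there. The second moment is therefore at least that of the density proportional to $r^{d/2-1}$, which is $\rho^2d/(d+4)$. Hence
$$\int\|y\|^2\,d\nu\ge k\rho^2(1-4/d).$$

Take a $t$-term disjunction that excludes $w$, with vectors $a_i$ as in (2). Apply Lemma 2 to $f_i(y)=a_i^\top x(y)$, and put $x^*=\int x(y)\,d\nu'\in\Delta$. Then $a_i^\top x^*=a_i^\top w$ for all $i$. So $x^*$ lies in no term, and thus $x^*\in C$. By Lemmas 1 and 2,
$$1-\mu^2>\|Zx^*\|^2=\frac{(1-\eta)^2}{k^2\rho^2}\|b\|^2\ge\frac{(1-\eta)^2}{k^2\rho^2}\big(k\rho^2(1-4/d)-t-2\big).$$
This is (4). ∎

*Proof of Theorem 2(a).* Lemma 1 with $Z=0$ gives a ball of the required kind for every $n$ and $\mu$. Since $\tau\ge1$, this settles every case in which $F(n,\mu)=O(1)$.

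First suppose $\mu<31/32$. Take $k=1$, $\eta=\mu^2/4$ and $d=\lfloor\ln n/\ln(20/\mu^2)\rfloor$. If $d=0$, then $F=O(1)$ by (3). Otherwise apply Lemma 3. If $(2t+8)/d\le\mu^2/2$, the left side of (4) is at least $(1-\mu^2/2)^2\ge1-\mu^2$, a contradiction. So $t+4>\mu^2d/4$, and
$$6t\ge t+5>\frac{\mu^2(d+1)}4\ge\frac{\mu^2\ln n}{4\ln(20/\mu^2)}.$$
Together with $t\ge1$ and (3), this gives $t=\Omega(F)$.

Now suppose $\mu\ge31/32$. If $n<10^{16}$, then $F=O(1)$. Otherwise take $\eta=1/2$ and
$$k=\Big\lfloor\min\Big\{\frac1{32(1-\mu)},\frac n{10^{16}}\Big\}\Big\rfloor\ge1,\qquad d=\lfloor\log_{10}(n/k)\rfloor\ge16.$$
If $t\le kd/8$, the left side of (4) is at least $1/(16k)\ge2(1-\mu)\ge1-\mu^2$, again a contradiction. So $t>kd/8=\Omega(\varphi(k))$. Since $k=\Omega(\min\{1/(1-\mu),n\})$, the properties of $\varphi$ give $t=\Omega(\varphi(1/(1-\mu)))=\Omega(F)$. ∎

## 5. Matching disjunctions for quadratic sets

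In this section $C=\{q<0\}$ is quadratic and satisfies Assumption 1. The point $\hat x\in P^B\cap C$ has offset $\hat\mu\le\mu$.

### 5.1 A normal form

Since $C\ne\emptyset$ and $0\notin\operatorname{cl}(C)$, convexity gives $q(0)>0$. After scaling,
$$q(x)=1-2p^\top x+x^\top Qx,\qquad Q\succeq0.$$

Suppose ray $j$ misses $C$. Then $e_j$ is a recession direction, which forces $Qe_j=0$ and $p_j\ge0$. Since $q(\lambda e_j)\ge0$ for all $\lambda\ge0$, also $p_j\le0$. So $q$ does not involve $x_j$, and we delete that variable.

If only one variable remains, (1) excludes $\hat x$. Otherwise it suffices to prove the bounds for the remaining variables, because they are monotone in $n$. We may therefore assume that every ray meets $C$.

**Lemma 4.** *After a positive rescaling of the variables, $\hat x$ is a point $w\in\Delta$, and*
$$C=\{x:g(x)^2<x^\top\Gamma x\},\qquad\Gamma_{ij}=1-\langle z_i,z_j\rangle.$$
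*Here $g$ is affine with $g(w)=\hat\mu$, and the matrix $Z$ with columns $z_j$ satisfies $Zw=0$ and $\|z_j\|<1$. Disjunction (1) reads*
$$|g(x)|\ge\sum_jx_j\sqrt{\Gamma_{jj}}.\tag{5}$$

*Proof.* Let $M=pp^\top-Q$, so that $q(x)=(1-p^\top x)^2-x^\top Mx$. Suppose the ray through $x$ meets $C$. Then $0<\sqrt{x^\top Mx}\le p^\top x$. For $\lambda>0$, we have $\lambda x\in C$ exactly when $|1/\lambda-p^\top x|<\sqrt{x^\top Mx}$. The reciprocals of the entry and exit parameters are thus $p^\top x\pm\sqrt{x^\top Mx}$.

Put $\sigma=\sqrt{\hat x^\top M\hat x}$, $\Gamma=M/\sigma^2$ and $g(x)=\pm(1-p^\top x)/\sigma$, with the sign chosen so that $g(\hat x)\ge0$. The formula for the reciprocals gives $g(\hat x)=\hat\mu$ when $x=\hat x$. It gives (5) when applied to each $e_j$.

Let $h(x)=\hat x^\top\Gamma x$ and $y=x-h(x)\hat x$. Then $\hat x^\top\Gamma y=0$ and $h(x)^2-x^\top\Gamma x=-y^\top\Gamma y$. This quantity is nonnegative. Otherwise $\Gamma$ would be positive definite on the plane spanned by $\hat x$ and $y$, although it is negative semidefinite on $p^\perp$. Hence
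$$x^\top\Gamma x=h(x)^2-\|Zx\|^2$$
for some matrix $Z$ with $Z\hat x=0$.

On the convex set $C$ we have $|h(x)|>\|Zx\|$, and $h(\hat x)=1$. So $h(x)>\|Zx\|$ throughout $C$. Every ray meets $C$, so $h(e_j)>\|Ze_j\|$. Rescale the variables to make $h(e_j)=1$. ∎

By (5), the disjunction of [21] always excludes points of offset $0$. To go further, we fix enough linear functions of $x$ to keep $x^\top\Gamma x$ large.

**Lemma 5.** *Suppose a matrix $A$ has $s$ rows, and $x^\top\Gamma x>\mu^2$ for all $x\in\Delta$ with $Ax=Aw$. Then a disjunction of at most $s+3$ halfspaces excludes $w$.*

*Proof.* Let $\ell_1,\dots,\ell_{s+2}$ be the entries of $A(x-w)$, together with $\mathbf 1^\top x-1$ and $g(x)-\hat\mu$. Let $\ell_0=-\sum_{i\ge1}\ell_i$. The sets $K_\eta=\{x\ge0:\ell_i(x)\le\eta\text{ for all }i\}$ are compact and decrease to $K_0$ as $\eta\downarrow0$.

All $\ell_i$ vanish on $K_0$, so $K_0\subseteq C$. Since $C$ is open, $K_\eta\subseteq C$ for some $\eta>0$. The inequalities $\ell_i(x)\ge\eta$ therefore cover $P^B\setminus C$, and $w$ satisfies none of them. ∎

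### 5.2 Large offsets

Carl and Pajor [9] prove the following, for an absolute constant $\kappa_0$. Let $Z$ have $n$ columns of norm at most $1$, and let $1\le s\le n$. Then on some subspace of codimension at most $s$,
$$\|Zv\|^2\le\kappa_0\,\frac{\ln(1+n/s)}{s}\,\|v\|_1^2.$$

**Proposition 2.** *A disjunction of $O(\varphi(1/(1-\mu)))$ halfspaces excludes $w$.*

*Proof.* Let $k=1/(1-\mu)$ and $s=\lceil(5\kappa_0+2)\varphi(k)\rceil$. If $s\ge n$, apply Lemma 5 with $A=I$.

Otherwise $k<n$, and so $s\ge2k\ln2>k$. Let the kernel of $A$ be the subspace above. For $x\in\Delta$ with $Ax=Aw$, we have $\|x-w\|_1\le2$, and hence
$$1-x^\top\Gamma x=\|Z(x-w)\|^2\le\frac{4\kappa_0\ln(1+n/k)}{s}<\frac1k<1-\mu^2.$$
Lemma 5 applies. ∎

### 5.3 Small offsets

For small $\mu$, we need only keep a constant fraction of the weight on pairs $z_i,z_j$ at distance $\Omega(\mu)$. We do this with a low-dimensional image of the points that is spread out but keeps close pairs close.

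We use two standard Gaussian estimates (see [6]). Let $\gamma$ be a standard Gaussian vector.

- If a finite set $Y$ can be covered by $N(r)$ balls of radius $r$, then $\mathbb E\max_{z\in Y}\langle\gamma,z\rangle=O\big(\int_0^\infty\sqrt{\ln N(r)}\,dr\big)$. This is Dudley's inequality.
- If each of $X_1,\dots,X_N$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb E\max_i(X_i-\mathbb EX_i)\le L\sqrt{2\ln N}$. Independence is not required.

**Lemma 6.** *There is an absolute constant $c_1\in(0,10^{-3}]$ with the following property. Let $\|z_j\|\le1$ for $j=1,\dots,n$, and let $w\in\Delta$ satisfy $\sum_jw_jz_j=0$ and $\sum_jw_j\|z_j\|^2\ge3/4$. Let $0<\epsilon\le c_1$, and let $s$ be a positive integer with $\epsilon^2\ln n\le c_1s\ln(1/\epsilon)$. Then there are an index set $J$ and vectors $y_j\in\mathbb R^s$, $j\in J$, such that:*

*(i) $\|y_j\|\le20$ for all $j\in J$;*

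*(ii) $\|y_i-y_j\|\le1/50$ whenever $i,j\in J$ and $\|z_i-z_j\|\le\epsilon$;*

*(iii) the sum of $w_iw_j$ over all $(i,j)\in J^2$ with $\|y_i-y_j\|\ge1/2$ is at least $1/64$.*

*Proof.* Discard the indices of weight zero.

*Step 1: choose a scale at which the weight grows slowly.* Let $W_j(r)\in[w_j,1]$ be the total weight of the points within distance $r$ of $z_j$, and put
$$\Lambda_j(R)=\sum_{i\ge1}2^{-i}\ln\frac{W_j(8R)}{W_j(2^{-i}R)}.$$
Sum over all integer powers $R$ of two. The $i$th logarithm telescopes to at most $(i+3)\ln(1/w_j)$. Hence
$$\sum_R\sum_jw_j\Lambda_j(R)\le5\sum_jw_j\ln(1/w_j)\le5\ln n.$$
The interval $[\epsilon,\sqrt\epsilon]$ contains at least $\frac12\ln(1/\epsilon)$ powers of two. Fix one of them, $R$, with $\sum_jw_j\Lambda_j(R)\le10\ln n/\ln(1/\epsilon)$. Put
$$\Lambda=\frac{4000\ln n}{\ln(1/\epsilon)},\qquad S=\{j:\Lambda_j(R)\le\Lambda\}.$$
By Markov's inequality, $w(S)\ge1-1/400$.

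Fix $j\in S$, and let $Y_j=\{z_l:l\in S,\ \|z_l-z_j\|\le2R\}$. For $z_l\in Y_j$ and $i\ge1$,
$$W_l(2^{-i}R)\ge e^{-2^i\Lambda}W_l(8R)\ge e^{-2^i\Lambda}W_j(3R).$$
The balls of radius $2^{-i}R$ about these points lie within distance $3R$ of $z_j$. So a subset of $Y_j$ with pairwise distances greater than $2^{1-i}R$ has at most $e^{2^i\Lambda}$ points.

It follows that the covering numbers of $Y_j$ satisfy $\ln N(r)\le4\Lambda R/r$ for $r<2R$. Also $N(r)=1$ for $r\ge2R$. Dudley's inequality gives, for an absolute constant $\kappa_1$,
$$\mathbb E\max_{z\in Y_j}\langle\gamma,z-z_j\rangle\le\kappa_1R\sqrt\Lambda.\tag{6}$$

*Step 2: choose a radius at which this expectation grows slowly.* For $j\in S$, define
$$H_j(r,v)=\max\{\langle v,z_l-z_j\rangle:l\in S,\ \|z_l-z_j\|\le r\},\qquad\omega_j(r)=\mathbb E\,H_j(r,\gamma).$$
Both are nonnegative and nondecreasing in $r$. Consider the values $r=0,\epsilon,\dots,\lfloor R/\epsilon\rfloor\epsilon$. There are more than $R/\epsilon$ of them, and each satisfies $r+\epsilon\le2R$. By telescoping and (6), one of them satisfies
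$$\sum_{j\in S}w_j\big(\omega_j(r+\epsilon)-\omega_j(r)\big)\le\kappa_1\epsilon\sqrt\Lambda.\tag{7}$$
Fix this $r$.

*Step 3: control all close pairs under a random projection.* Let $G$ be a matrix with $s$ independent standard Gaussian rows. Let $\mathcal N=-\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^s$, with $|\mathcal N|\le10^s$. For $j\in S$, put
$$\xi_j=\max_{\theta\in\mathcal N}\big[H_j(r+\epsilon,G^\top\theta)-H_j(r,-G^\top\theta)\big].$$
The brackets for $\theta$ and $-\theta$ have nonnegative sum, so $\xi_j\ge0$. Each bracket is a $4R$-Lipschitz function of the standard Gaussian vector $G^\top\theta$, with mean $\omega_j(r+\epsilon)-\omega_j(r)$. By (7) and $R\le\sqrt\epsilon$,
$$\mathbb E\sum_{j\in S}w_j\frac{\xi_j}{\sqrt s}\le\kappa_1\epsilon\sqrt{\Lambda/s}+9\sqrt\epsilon\le\kappa_1\sqrt{4000c_1}+9\sqrt{c_1}\le\frac1{40000},\tag{8}$$
provided $c_1$ is small enough.

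Let $i,j\in S$ with $\|z_i-z_j\|\le\epsilon$. Any point within distance $r$ of one of them is within distance $r+\epsilon$ of the other. Therefore, for every $v$,
$$\begin{aligned}\langle v,z_i-z_j\rangle&\le H_j(r+\epsilon,v)-H_i(r,v),\\ \langle v,z_i-z_j\rangle&\le H_i(r+\epsilon,-v)-H_j(r,-v).\end{aligned}$$
Adding these with $v=G^\top\theta$ gives $2\langle\theta,G(z_i-z_j)\rangle\le\xi_i+\xi_j$ for all $\theta\in\mathcal N$. Hence
$$\|G(z_i-z_j)\|\le\xi_i+\xi_j.\tag{9}$$

*Step 4: discard the bad points.* Let $y_j=Gz_j/\sqrt s$ and
$$J=\{j\in S:\xi_j\le\sqrt s/100,\ \|y_j\|\le20\}.$$
Then (i) holds, and (ii) follows from (9). By (8), the bound $\mathbb E\|y_j\|^2\le1$ and Markov's inequality, the expected weight outside $J$ is at most $3/400$.

We have $\sum_{i,j}w_iw_j\|z_i-z_j\|^2\ge3/2$, and all squared distances are at most $4$. So the pairs at distance at least $1$ have weight at least $1/6$. For each such pair, the Paley–Zygmund inequality gives
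$$\Pr\big[\|y_i-y_j\|\ge1/2\big]\ge\Pr[\chi_s^2\ge s/4]\ge3/16.$$
The sum in (iii) thus has expectation at least $1/32-6/400>1/64$. Some choice of $G$ satisfies (iii). ∎

*Proof of Theorem 2(b).* Let $\mu_0=c_1/1000\le10^{-6}$. For $\mu\ge\mu_0$, the claim follows from Proposition 2 and (3). Assume $\mu\le\mu_0$.

If (5) excludes $w$, we are done. Otherwise $\sum_jw_j\Gamma_{jj}\le\sum_jw_j\sqrt{\Gamma_{jj}}\le\mu$, so $\sum_jw_j\|z_j\|^2\ge3/4$. Apply Lemma 6 with
$$\epsilon=1000\mu\le\sqrt\mu,\qquad s=\Big\lceil\frac{\epsilon^2\ln n}{c_1\ln(1/\epsilon)}\Big\rceil=O(F(n,\mu)).$$
Since $\|z_j\|<1$ for all $j$, we have
$$\Gamma_{ij}>\tfrac12\|z_i-z_j\|^2\ge0.\tag{10}$$

The quantity
$$E(x)=\sum_{i,j\in J}x_ix_j\|y_i-y_j\|^2=2x(J)\sum_{j\in J}x_j\|y_j\|^2-2\Big\|\sum_{j\in J}x_jy_j\Big\|^2$$
depends only on $s+2$ linear functions of $x$. Let these be the rows of $A$. If $x\in\Delta$ and $Ax=Aw$, then $E(x)=E(w)\ge1/256$ by (iii).

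Let $\pi$ be the sum of $x_ix_j$ over the pairs in $J^2$ with $\|z_i-z_j\|>\epsilon$. By (i) and (ii), $E(x)\le1/2500+1600\pi$. Hence $\pi>2\cdot10^{-6}$, and (10) gives $x^\top\Gamma x\ge\pi\epsilon^2/2>\mu^2$. By Lemma 5, $s+5$ halfspaces suffice. ∎

### 5.4 Two terms

*Proof of Theorem 2(c).* If $c$ is small enough, the hypothesis implies $\mu\le\mu_0$ and $s=1$ in the preceding proof. Either (5) excludes $w$, or Lemma 6 provides real numbers $y_j$, $j\in J$. Consider the second case.

Choose $\vartheta$ uniformly from $[-20,20]$, and let
$$U=\{j\in J:y_j\le\vartheta\},\qquad V=\{j\in J:y_j\ge\vartheta+1/4\}.$$
The ordered pairs with $y_j-y_i\ge1/2$ have weight at least $1/128$. Each lies in $U\times V$ with probability at least $1/160$. Fix $\vartheta$ with $w(U)w(V)\ge1/20480$. By (ii), $\|z_i-z_j\|>\epsilon$ for all $(i,j)\in U\times V$.

Write $u=x(U)/w(U)$ and $v=x(V)/w(V)$. By (10) and $\epsilon=1000\mu$, there is $\eta>0$ such that all $x\ge0$ satisfy
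$$x^\top\Gamma x\ge\epsilon^2x(U)x(V)+\big(\min_{i,j}\Gamma_{ij}\big)x(U)^2\ge4\mu^2uv+8\eta^2u^2.$$
Consider the two inequalities
$$g(x)-\hat\mu v\ge\eta(2u-v)\quad\text{or}\quad g(x)-\hat\mu v\le-\eta(2u-v).\tag{11}$$
If $x\ge0$ violates both, then $v<2u$ and $|g(x)|<\mu v+2\eta u$. Therefore
$$g(x)^2<2\mu^2v^2+8\eta^2u^2\le4\mu^2uv+8\eta^2u^2\le x^\top\Gamma x,$$
and $x\in C$. So (11) covers $P^B\setminus C$. At $x=w$ we have $u=v=1$ and $g(w)=\hat\mu$, so both inequalities fail. ∎

## 6. One disjunction for all deep points

Disjunction (1) is built without reference to a point. We now determine the cost of keeping this feature, for balls that are well separated from the basic solution. The proof combines Maurey's sampling argument [19] with a standard packing argument.

**Theorem 3.** *Let $1/n\le\epsilon\le1/16$. Let $C$ be an open ball of radius $1$, for some inner product, that meets every extreme ray and whose center $x^0$ is at distance at least $2$ from the origin. Let $C_\epsilon$ be the concentric open ball of radius $1-\epsilon$. In the worst case, the least number of terms in a disjunction that excludes all of $P^B\cap C_\epsilon$ is*
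$$\exp\big(\Theta(\epsilon^{-1}\ln(1+\epsilon n))\big).$$

*Proof.* Write $|\cdot|$ for the norm defining $C$, and use its inner product throughout.

For the upper bound, we may assume $P^B\cap C_\epsilon\ne\emptyset$. Let $\rho=|x^0|$. The two tangent hyperplanes of $C$ orthogonal to $x^0$ cut from $P^B$ a polytope with $2n$ vertices that contains $P^B\cap\operatorname{cl}(C)$. Each ray makes an angle of at most $\arcsin(1/\rho)$ with $x^0$. So each vertex is within $(\rho+1)/\sqrt{\rho^2-1}\le\sqrt3$ of the line spanned by $x^0$, and hence within distance $2$ of $x^0$.

Let $k=\lceil8/\epsilon\rceil$. Write a point of the polytope as a convex combination of vertices, and sample $k$ vertices independently with those weights. Their average has mean squared error at most $4/k$. There are at most $\binom{2n+k}{k}$ possible averages. Thus $P^B\cap\operatorname{bd}(C)$ contains a net $\{x^0+u_l\}$ of at most that size and of radius $4/\sqrt k\le\sqrt{2\epsilon}$.

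The halfspaces $\langle u_l,x-x^0\rangle\ge1-\epsilon$ cover $P^B\cap\operatorname{bd}(C)$ and miss $C_\epsilon$. The uncovered part of $P^B$ is convex, meets $C$ and misses $\operatorname{bd}(C)$. It therefore lies in $C$. Finally, $\ln\binom{2n+k}{k}=O(\varphi(1/\epsilon))$, because $\epsilon n\ge1$.

For the lower bound, let $w=\mathbf 1/n$, $x^0=2w$ and
$$|x|^2=(\mathbf 1^\top x)^2+\tfrac14\|x-(\mathbf 1^\top x)w\|^2.$$
Then $|x^0|=2$, and $2e_j\in C$ for every $j$. Now let $k=\lfloor1/(16\epsilon)\rfloor$ and $b=\lfloor n/k\rfloor\ge16$. By symmetry, there is $\lambda>2$ such that $x_S=(\lambda/k)\sum_{j\in S}e_j$ lies on $\operatorname{bd}(C)$ for every $k$-element set $S$.

If $|S\triangle S'|\ge k/2$, then $|x_S-x_{S'}|^2\ge1/(2k)$. The midpoint of these two points has squared distance at most $1-1/(8k)<(1-\epsilon)^2$ from $x^0$. So no term can contain both points.

Take $k$ disjoint blocks of $b$ indices, and consider the sets with one index in each block. At most $2^kb^{k/4}$ of them differ from a given one in fewer than $k/4$ blocks. A greedy choice yields at least $(b^{3/4}/2)^k\ge b^{k/2}$ sets with pairwise symmetric differences of size at least $k/2$. Each needs its own term, and $b^{k/2}=\exp(\Omega(\varphi(1/\epsilon)))$. ∎

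## 7. Discussion and future work

For quadratic sets, Assumption 1 does more than make (1) valid. At any fixed positive offset, it lowers the worst-case number of terms from $n+1$ to $\Theta(\log n)$. Theorem 2 shows that no further saving is possible from the same basis, whatever closed convex terms are used.

All of our bounds concern one basis. A point that survives every small disjunction from $B$ may be removed using another basis, and the corresponding trade-off for several bases remains open here. We have not optimized the constants, which are large, or analyzed the cost of constructing the disjunctions. Proposition 1 identifies the limit of the cutting process, but it gives no bound on the depth of individual cuts.

Finally, Theorem 2 and Example 3 leave a wide range between quadratic sets and general convex sets. It would be useful to know the number of terms needed for spectrahedra, as a function of the matrix size.
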